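# Detecting learning from a single session of functional responses to a context tree model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A listener hears one long sequence generated by a finite context tree model with a smooth parameter $\theta$, and returns a curve after each stimulus. The listener may be any causal mechanism. We construct one sequential test of the hypothesis that the responses are conditionally independent, with fixed laws indexed by the last $L$ stimuli. Suppose instead that the empirical response laws converge to limits that depend regularly on $\theta$, with Fisher information $J\neq0$. Then, for Lebesgue-almost every $\theta$, the test rejects almost surely, and its evidence reaches $n^{\kappa-o(1)}$ infinitely often. Here $\kappa=\frac12\operatorname{tr}(I^{-1}J)$ and $I$ is the Fisher information of the stimuli. No valid test has a larger exponent against a Bayesian listener, and the exceptional null set cannot be removed. The proof rests on a pathwise fluctuation–response formula that needs no stationarity or mixing of the responses. If a response average converges at nearly the root-$n$ rate, the derivative of its limit with respect to $\theta$ can be recovered from the single session, at almost every $\theta$ where it exists.

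## 1. Introduction

A volunteer listens to a long random sequence of sounds, and a segment of electroencephalogram (EEG) is recorded after each sound. The experimenter chose the law of the sequence, and the volunteer was told nothing about it. An old conjecture, usually traced to von Helmholtz, says that the brain nevertheless learns this law. Can the recording show that it did?

Duarte, Fraiman, Galves, Ost and Vargas (2016) gave this question a statistical form. Their stimuli come from a context tree model in the sense of Rissanen (1983). Given the stimuli, the EEG segments are independent, and each has a law $Q^w$ determined by the current context $w$. Using the random projections of Cuesta-Albertos, Fraiman and Ransford (2006), they showed how to retrieve the tree from the responses. Hernández et al. (2021) developed the experimental side of this programme.

In that model the laws $Q^w$ are in place from the first stimulus onwards. A device built with the right tree would produce such data without learning anything. What distinguishes a learner is a counterfactual property: had the transition probabilities been different, its eventual response to the *same* string would have been different.

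One can look for this property by comparing sessions with different probabilities, provided the listeners in those sessions are comparable. One can also postulate a learning rule and regress the responses on its output, as in Mars et al. (2008). We show that neither is necessary. Let $\theta$ parametrize the transition probabilities, and let the listener be any causal mechanism that is not told $\theta$.

1. **The counterfactual derivative is observable.** Suppose an average of the responses converges to $g(\theta)$ with error $O(n^{-1/2}(\log n)^\gamma)$, where $\gamma<1/2$. Then an explicit statistic of the session converges to $\nabla g(\theta)$, at almost every $\theta$ where $g$ is differentiable (Theorem 4.1).
2. **One test detects every regular learner.** The test is valid under the model of Duarte et al. with height at most $L$. Suppose the limiting response laws are regular in $\theta$, with Fisher information $J\ne0$. For almost every $\theta$, the test then rejects with probability one, however slowly the listener learns. Its evidence reaches $n^{\kappa-o(1)}$ infinitely often, where $\kappa=\frac12\operatorname{tr}(I^{-1}J)$ (Theorem 4.2).
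3. **The exponent is exact.** Against a Bayesian listener no valid test has a larger exponent, even a test that knows the listener and its response laws (Theorem 4.3).

The closest earlier results are the lower bound $\frac d2\log n$ of Rissanen (1984) for universal coding and its pathwise relatives (Ploberger and Phillips, 2003). They also hold for almost every parameter, and are tied to Le Cam's theorem on superefficiency (see Barron and Hengartner, 1998). They concern a predictor whose predictions are displayed. Our listener displays no estimate and need not compute one. The effect to be found can be as small as $t^{-1/2}$ at time $t$, under noise of order one and of unknown law, and a single test must find it for all listeners. Rissanen's constant reappears when $J=I$.

Two other lines of work are related. A learner that fitted the model of Duarte et al. exactly would be manufacturing fresh independent observations about $\theta$. The limits of such *sample amplification* were studied by Axelrod et al. (2020, 2022), at a fixed sample size and in worst-case total variation. Likelihood ratio formulas for derivatives of long-run averages are classical (Glynn, 1990), and Ni (2024) gives a version along a single orbit. Such formulas rely on regeneration or on decay of correlations. A listener that averages its whole past has neither, and its covariance with the stimulus at every fixed lag can miss the learning entirely.

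Section 2 explains the argument on an example. Section 3 defines listeners and learning, and Section 4 gives the procedure and the theorems. Section 5 applies them to the chains used in the EEG experiments. All proofs are in the Appendix.

## 2. Informal presentation of the argument

Take the periodic sequence $2\,1\,1\,2\,1\,1\ldots$ of strong and weak beats, and silence each weak beat independently with probability $\epsilon$. This is the Ternary chain of Duarte et al. Suppose that some feature of the response to a silence has long-run mean $g(\epsilon)$, with $g'\ne0$.

At time $t$ the listener knows the observed frequency $\hat\epsilon_t$ of silences, but not $\epsilon$. It cannot tell a small change in $\epsilon$ from a sampling error. To follow the first, it must also follow the second. The experimenter knows $\epsilon$, and therefore sees the sampling error $\hat\epsilon_t-\epsilon$.

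If the mean response at time $t$ were $g(\hat\epsilon_t)$, the product of the centred response and the sampling error would have mean of order $g'(\epsilon)/t$. Summing over $t\le n$ gives a signal of order $\log n$, against noise of order $\sqrt{\log n}$.

The difficulty is that a listener may do something quite different. It may round its estimate, update it rarely, forget, or compensate for its own earlier responses. We therefore split its running average into $g(\hat\epsilon_t)$ and a deviation. The deviation is computed without knowledge of $\epsilon$, and this leaves two possibilities.

- The deviation has roughly the usual size $t^{-1/2}$. Then it contributes only $o(\log n)$ to the sum. Indeed, when $\epsilon$ is drawn at random, no function of the session can anticipate the sign of the sampling error.
- The deviation is much larger. Then the responses drift more than independent observations can, and a second statistic detects the drift.

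Our test bets on both possibilities at once.

## 3. Listeners driven by context tree models

Let $A$ be a finite alphabet and $\tau$ a finite context tree. Thus every possible past $x$ has exactly one suffix $c_\tau(x)$ in $\tau$, and the next stimulus has law $p_\theta(\cdot\mid c_\tau(x))$. Fix an integer $L\geq1$ that is at least the height of $\tau$. If $(X_t)$ is the stimulus chain, then
$$S_t=(X_{t-L+1},\dots,X_t),\qquad t\ge0,$$
is a Markov chain on the set $\mathcal S\subset A^L$ of possible strings. We write $p_\theta(s,s')$ for its transition matrix. The law of $S_0$ does not depend on $\theta$.

The following assumption is in force throughout.

**Assumption.** The parameter set $\Theta\subset\mathbb R^d$ is bounded, open and convex. The map $\theta\mapsto p_\theta$ is $C^3$ near $\overline\Theta$ and injective on $\overline\Theta$. The matrices $p_\theta$, $\theta\in\overline\Theta$, are irreducible and have the same zero entries. For $\theta\in\Theta$, the Fisher information
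$$I(\theta)=\sum_{s,s':\,p_\theta(s,s')>0}\pi_\theta(s)\,p_\theta(s,s')\,\nabla\log p_\theta(s,s')\,\nabla\log p_\theta(s,s')^{\top}$$
is positive definite, where $\pi_\theta$ is the invariant law.

Periodic chains are allowed. The responses $Y_1,Y_2,\dots$ take values in $F=L^2([0,1])$. Put $\mathcal F_t=\sigma(S_0^t,Y_1^t)$, where $S_0^t=(S_0,\dots,S_t)$ and $Y_1^t=(Y_1,\dots,Y_t)$.

**Definition 1.** A *listener* is a sequence of probability kernels $K_t(dy\mid S_0^t,Y_1^{t-1})$, $t\ge1$, that do not depend on $\theta$. The law $\mathbb P_\theta$ of the *session* is defined by drawing $S_t$ from $p_\theta(S_{t-1},\cdot)$ given $\mathcal F_{t-1}$, and then drawing $Y_t$ from $K_t$.

Hidden states and private randomness are covered, since they can be integrated out.

**Definition 2.** Let $Q=(Q^s:s\in\mathcal S)$ be a family of probability measures on $F$. The listener $K_t=Q^{S_t}$ is called *hard-wired*. Its session law is denoted by $\mathbb P_\theta^Q$.

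The responses in the model of Duarte et al. are hard-wired whenever their tree has height at most $L$.

Let $N_n(s)=\sum_{t=1}^n\mathbf 1\{S_t=s\}$. Let $\hat Q^s_n$ be the empirical law of the responses $Y_t$ with $t\le n$ and $S_t=s$, with $\hat Q_n^s=\delta_0$ if there are none. We write $Qf$ for $\int f\,dQ$.

**Definition 3.** A *code* is a Borel map $\theta\mapsto Q_\theta=(Q_\theta^s:s\in\mathcal S)$ on $\Theta$. A listener *learns the code at* $\theta$ if, $\mathbb P_\theta$-almost surely, $\hat Q_n^s\to Q^s_\theta$ weakly for every $s$.

**Definition 4.** A code is *regular at* $\theta$ if, for each $s$, every $Q^s_{\theta'}$ has a density $q^s_{\theta'}$ with respect to $Q^s_\theta$, and
$$q^s_{\theta+u}=1+u\cdot\psi^s+o(|u|)\quad\text{in }L^2(Q^s_\theta)$$
for some $\psi^s\in L^2(Q^s_\theta)^d$. Necessarily $Q_\theta^s\psi^s=0$. We then put
$$J^s=Q^s_\theta(\psi^s\psi^{s\top}),\qquad J(\theta)=\sum_s\pi_\theta(s)J^s,\qquad \kappa(\theta)=\tfrac12\operatorname{tr}\big(I(\theta)^{-1}J(\theta)\big).$$

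Note that $\kappa(\theta)>0$ exactly when $J(\theta)\neq0$.

**Remark 1.** Learning is defined relative to $L$. It means that the response to a given string of length $L$ comes to depend on $\theta$. A listener that estimates $\theta$ from a window longer than $L$ can qualify, as can one that uses its whole past.

## 4. Statistical detection of learning

The experimenter knows $\theta$ and can compute the average score of the stimuli,
$$D_t=\frac1t\sum_{j=1}^t\xi_j,\qquad \xi_j=\nabla\log p_\theta(S_{j-1},S_j).$$
For $s\in\mathcal S$ and a bounded Borel function $f:F\to\mathbb R$, define
$$\hat G_n(s,f)=\frac1{\pi_\theta(s)\log n}\sum_{t=1}^n\mathbf 1\{S_t=s\}\,\big(f(Y_t)-\hat Q^s_nf\big)\,D_t .$$

**Theorem 4.1.** *Fix a listener, a string $s$, and bounded Borel functions $f:F\to\mathbb R$ and $g:\Theta\to\mathbb R$. For Lebesgue-almost every $\theta$ at which $g$ is differentiable, the following holds $\mathbb P_\theta$-almost surely. If*
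$$\hat Q^s_nf-g(\theta)=O\big(n^{-1/2}(\log n)^\gamma\big)\quad\text{for some }\gamma<\tfrac12,\tag{4.1}$$
*then $\hat G_n(s,f)\to\nabla g(\theta)$.*

Condition (4.1) follows from a law of the iterated logarithm. The theorem allows serially dependent noise. If such noise leaves the limit independent of $\theta$ and (4.1) holds, then $\hat G_n\to0$.

We next remove the rate condition and ask how fast evidence of learning can accumulate.

**Definition 5.** Given $\theta$, an *evidence process* is a nonnegative $(\mathcal F_n)$-adapted sequence $(E_n)$ such that
$$\mathbb P_\theta^Q(E_n\ge1/\alpha\text{ for some }n)\le\alpha$$
for every family $Q$ and every $\alpha\in(0,1)$.

Rejecting as soon as $E_n\ge1/\alpha$ is then a level $\alpha$ test of the hypothesis that the listener is hard-wired.

**The features.** Before the session, draw independent Brownian motions $W_1,W_2,\dots$ on $[0,1]$. Almost surely they are dense in $F$, and we fix such a realization. Let $\mathcal A$ be the countable algebra over $\mathbb Q$ generated by $1$ and the functions $\cos\langle y,W_j\rangle$ and $\sin\langle y,W_j\rangle$.

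The set $\mathcal A$ is dense in $L^2(P)$ for every probability measure $P$ on $F$. Indeed, if $h$ is orthogonal to $\mathcal A$, the continuous Fourier transform of $h\,dP$ vanishes on a dense set, so $h=0$. No moment condition is needed.

Let $f_1,f_2,\dots$ list the elements of $\mathcal A$ that are bounded by $1$ in absolute value.

**The procedure.** Fix a candidate family $Q$. A *bet* is a sequence of bounded functions $b_t:F\to\mathbb R$, where $b_t$ is chosen from $Q$, $S_0^t$ and $Y_1^{t-1}$. Its capital is
$$M_0(Q)=1,\qquad M_n(Q)=\prod_{t=1}^n\frac{e^{b_t(Y_t)}}{Q^{S_t}(e^{b_t})}.$$
We use three kinds of capital.

1. *Mean.* For each $s$ and $f=f_j$, take the bets $b_t=\pm2^{-k}\mathbf 1\{S_t=s\}f$, $k\ge1$. Average their capitals with weights $1/(2k(k+1))$.
2. *Drift.* For each $s$ and $f=f_j$, take
$$b_t=\frac{R_{t-1}}{2t}\,\mathbf 1\{S_t=s\}f,\qquad R_t=\sum_{i=1}^t\mathbf 1\{S_i=s\}\big(f(Y_i)-Q^sf\big).$$
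3. *Score.* For each family $\phi=(\phi^s:s\in\mathcal S)$ with $\phi^s\in\mathcal A^d$, take $b_t=D_t\cdot\phi^{S_t}$.

List these countably many capitals as $M^1,M^2,\dots$, and set
$$E_n=\inf_Q\ \max_{1\le j\le n,\ 0\le t\le n}2^{-j}M^j_t(Q).\tag{4.2}$$
The sequence $(E_n)$ is nondecreasing and at least $1/2$. It is measurable, being an infimum of continuous functions of the data. It uses no knowledge of the listener or of the code.

Taking an infimum of test martingales is a known way to handle a composite null (see Ramdas et al., 2022). The drift bet is a form of the strategy of Kumon and Takemura (2008).

We measure how closely the listener has approached a code by
$$r_n=\max\Big\{n^{-1/2},\ \sum_{s\in\mathcal S}\sum_{j\ge1}2^{-j}\big|\hat Q^s_nf_j-Q^s_\theta f_j\big|\Big\}.$$
If the listener learns the code at $\theta$, then $r_n\to0$ almost surely.

**Theorem 4.2.** *(a) For every $\theta$, the sequence (4.2) is an evidence process.*

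*Now fix any listener and any code. For Lebesgue-almost every $\theta$ at which the code is regular and $\kappa(\theta)>0$, the following statements hold $\mathbb P_\theta$-almost surely.*

*(b) For every $\kappa'\in(0,\kappa(\theta))$ there is a random $c>0$ such that*
$$E_n\ge c\,r_n^{-2\kappa'}\qquad\text{for all }n\ge1 .$$

*(c) If $r_n\to0$, then $E_n\to\infty$ and*
$$\limsup_{n\to\infty}\frac{\log E_n}{\log n}\ge\kappa(\theta).$$

Part (b) says that each bit of accuracy reached by the listener yields asymptotically at least $2\kappa$ bits of evidence, whatever its learning schedule. By (a) and (c), the session law of such a learner is singular with respect to every $\mathbb P^Q_\theta$. The hard-wired model can describe a regular learner in the limit, but for almost every $\theta$ with $J(\theta)\neq0$ it cannot describe it exactly.

Let $\bar\theta_t$ be the posterior mean of $\theta$ given $S_0^t$, under the uniform prior on $\Theta$. The *Bayesian listener* of a code is $K_t=Q^{S_t}_{\bar\theta_t}$.

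**Theorem 4.3.** *Let the code be regular at $\theta$. Its Bayesian listener learns it at $\theta$, with $r_n=n^{-1/2+o(1)}$ almost surely. Against this listener, every evidence process $(E_n')$ satisfies*
$$\limsup_{n\to\infty}\frac{\log E'_n}{\log n}\le\kappa(\theta)\qquad\mathbb P_\theta\text{-almost surely}.$$

So neither exponent in Theorem 4.2 can be increased. In the sense of these exponents, no learner of a regular code is harder to detect than the Bayesian one.

The last result describes behaviour that can stay hidden.

**Proposition 1.** *Suppose that $K_t$ depends only on $S_0^t$. Suppose also that, for some family $Q$, we always have $K_t\ll Q^{S_t}$, and $\mathbb P_\theta$-almost surely $K_t=Q^{S_t}$ for all large $t$. Then every evidence process is $\mathbb P_\theta$-almost surely bounded.*

**Remark 2.** The null set in Theorem 4.2 cannot be removed. Take an everywhere regular code and any $\theta_0$. Following Hodges' construction of a superefficient estimator, let the listener use $\theta_0$ in place of $\bar\theta_t$ whenever $|\bar\theta_t-\theta_0|\le t^{-1/4}$. By Lemma 1 below, it is eventually hard-wired at $\theta_0$ and eventually Bayesian at every other $\theta$. It learns the code everywhere, yet Proposition 1 applies at $\theta_0$.

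**Remark 3.** Suppose a listener estimates only the tree, with an estimator that is eventually correct. It responds with a fixed law attached to the estimated context. If these laws are mutually absolutely continuous, Proposition 1 applies. Thus the tree can be learned while leaving bounded evidence, in contrast with a regular encoding of the probabilities.

## 5. Case study: the Ternary and Quaternary chains

The Ternary chain was described in Section 2. The Quaternary chain is obtained in the same way from $2\,1\,0\,1\,2\,1\,0\,1\ldots$. Take $L=3$, $\theta=\epsilon$ and $\Theta=(\epsilon_-,\epsilon_+)$, with $0<\epsilon_-<\epsilon_+<1$. The Assumption holds for both chains.

Let $N_t^*$ count the weak-beat positions up to time $t$, and let $N_t^0$ count those that were silenced. Then
$$D_t=\frac{N^0_t-\epsilon N^*_t}{t\,\epsilon(1-\epsilon)},\qquad I_{ter}=\frac{2}{3\epsilon(1-\epsilon)},\qquad I_{qua}=\frac1{2\epsilon(1-\epsilon)}.$$

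### 5.1. Gaussian responses

Let $Q^s_\epsilon$ be Gaussian with a fixed covariance and mean $m^s+\epsilon h^s$. Suppose $h^s$ lies in the Cameron–Martin space, whose norm we denote by $\|\cdot\|_H$. The Cameron–Martin formula shows that this code is regular, with $J=\sum_s\pi_\epsilon(s)\|h^s\|_H^2$. Hence
$$\kappa_{ter}=\tfrac34\,\epsilon(1-\epsilon)J,\qquad\kappa_{qua}=\epsilon(1-\epsilon)J.$$

### 5.2. Responses that are guesses

Identify $A$ with a finite subset of $F$ and take $Q_\theta^s=p_\theta(\cdot\mid c_\tau(s))$. A listener learns this code when its guesses of the next symbol come to match the transition probabilities in frequency. Here $J=I$, so $\kappa=d/2$ for every family of stimuli satisfying the Assumption. For both chains above, $\kappa=1/2$.

### 5.3. Consequences for the protocol

The experiments of Duarte et al. use the fixed value $\epsilon=0.2$. By Remark 2, no fixed value gives a guarantee against all learners. If $\epsilon$ is instead drawn from a density on any short interval, the exceptional null set is avoided with probability one.

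Each chain has three contexts with a random transition. Giving each its own silencing probability makes $d=3$. Under (4.1), the three coordinates of $\hat G_n(s,f)$ then estimate how the response to $s$ depends on each probability separately.

These conclusions are asymptotic. The evidence may grow only polynomially, and we have not optimized the constants in (4.2) or analysed recordings. Serially dependent noise also violates the hard-wired hypothesis, so a rejection alone does not identify its cause. Under (4.1), Theorem 4.1 separates the two causes.

## Appendix A: Mathematical proofs

We write $\pi$, $I$ and $\kappa$ for $\pi_\theta$, $I(\theta)$ and $\kappa(\theta)$. Constants, including those in $O(\cdot)$, may depend on $\theta$ and on the sample path. Put
$$a_t=\big(t^{-1}\log\log(t+15)\big)^{1/2}.$$

We use two standard facts.

**(LIL)** For a finite irreducible chain, the average of a function of $(S_{j-1},S_j)$ over $j\le t$ differs from its stationary mean by $O(a_t)$ almost surely (Chung, 1967, Part I, §16). In particular, $D_t=O(a_t)$ and $N_t(s)/t=\pi(s)+O(a_t)$.

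**(M)** Let $Z$ be a square integrable martingale with predictable variation $\langle Z\rangle$. For every $\delta>0$, almost surely,
$$Z_n=O\big((1+\langle Z\rangle_n)^{1/2+\delta}\big).$$
Indeed, $\sum_t(Z_t-Z_{t-1})(1+\langle Z\rangle_t)^{-1/2-\delta}$ is an $L^2$-bounded martingale, and summation by parts gives the claim.

### A.1. Two lemmas

The first lemma concerns only the stimuli. Part (a) is a quadratic strong law of a kind familiar from adaptive prediction (Wei, 1987), and part (b) is Laplace's method. Let $\sigma_t^2$ be the trace of the posterior covariance given $S_0^t$.

**Lemma 1.** *For every $\theta\in\Theta$, $\mathbb P_\theta$-almost surely:*

*(a) for every $s$, $\ \sum_{t\le m}\mathbf 1\{S_t=s\}D_tD_t^\top=\pi(s)I\log m+o(\log m)$;*

*(b) $\bar\theta_t-\theta=I^{-1}D_t+O(t^{-3/4})$ and $\sigma_t^2=O(1/t)$.*

*Proof.* (a) Let $U_t=tD_t$, with $U_0=0$. This is a martingale with bounded increments. Expand $U_tU_t^\top-U_{t-1}U_{t-1}^\top$, divide by $t$, and sum. This gives
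$$Z_m:=\sum_{t<m}\frac{U_tU_t^\top}{t(t+1)}=\sum_{t\le m}\frac{\xi_t\xi_t^\top}t+\Xi_m+\Xi_m^\top-\frac{U_mU_m^\top}m,\qquad \Xi_m=\sum_{t\le m}\frac{U_{t-1}\xi_t^\top}{t}.$$
By (LIL) and summation by parts, the first term on the right is $I\log m+o(\log m)$. The last term is $O(\log\log m)$.

The entries of $\Xi_m$ are martingales with predictable variation at most $C\operatorname{tr}Z_m$. By (M),
$$\operatorname{tr}Z_m\le C\log m+C(1+\operatorname{tr}Z_m)^{3/4}.$$
Hence $\operatorname{tr}Z_m=O(\log m)$, and therefore $\Xi_m=o(\log m)$. Since $\sum_{t\le m}D_tD_t^\top-Z_m=O(1)$, we obtain
$$\sum_{t\le m}D_tD_t^\top=I\log m+o(\log m).\tag{A.1}$$

To insert the indicator, use the blocks of integers $\Delta_k=[k^4,(k+1)^4)$, whose lengths are of order $k^3$. Azuma's inequality and the Borel–Cantelli lemma give
$$\max_{t\in\Delta_k}|U_t-U_{k^4}|=O(k^{3/2}\log k).$$
It follows that $D_t-D_{k^4}=O(k^{-5/2}\log k)$ on $\Delta_k$. Replacing $D_tD_t^\top$ by $D_{k^4}D_{k^4}^\top$ throughout this block costs $O(k^{-3/2}\log^2k)$, which is summable in $k$.

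By (LIL), the number of visits to $s$ during $\Delta_k$ is $(\pi(s)+o(1))|\Delta_k|$. An incomplete last block contributes $o(1)$. So (a) follows from (A.1).

(b) Let $\mathcal L_t(u)$ be the log-likelihood ratio of $\theta+u$ to $\theta$ for $S_0^t$, and put
$$H(u)=\sum_{s,s'}\pi(s)p_\theta(s,s')\log\frac{p_\theta(s,s')}{p_{\theta+u}(s,s')}.$$
Then $H(u)=\frac12u^\top Iu+O(|u|^3)$. Injectivity and compactness give $H(u)\ge c|u|^2$ on $\overline\Theta-\theta$. Applying (LIL) to the transition frequencies yields, uniformly in $u$,
$$\mathcal L_t(u)=t\big(u\cdot D_t-H(u)\big)+O(ta_t|u|^2).$$

For large $t$ and $|u|>t^{-9/20}$, this is at most $-\frac c2t^{1/10}$. For $|u|\le t^{-9/20}$, it equals
$$t\big(u\cdot D_t-\tfrac12u^\top Iu\big)+O(t^{-7/20}).$$
The integral of $e^{\mathcal L_t}$ over this ball is at least a constant times $t^{-d/2}$.

Consequently, on the ball, the posterior density of $u$ is $1+O(t^{-7/20})$ times the density of $\mathcal N(I^{-1}D_t,(tI)^{-1})$. Outside the ball, both laws have mass and first two moments smaller than any power of $1/t$. The posterior mean of $u$ is therefore $I^{-1}D_t+O(t^{-4/5})$, and its variance is $O(1/t)$. ∎

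The second lemma says that nothing computed from the session alone can follow the sampling error. It is the only source of the exceptional set of parameters.

**Lemma 2.** *Fix a listener. For each $t\ge1$, let $v_t$ be a bounded real Borel function of $(S_0^t,Y_1^t)$ that does not depend on $\theta$. For almost every $\theta$, $\mathbb P_\theta$-almost surely, for every $\delta>0$,*
$$\sum_{t\le m}v_tD_t=O\Big(\big(1+\textstyle\sum_{t\le m}v_t^2\big)^{1/2+\delta}(\log m)^\delta\Big).$$

*Proof.* Let $\overline{\mathbb P}$ be the uniform mixture of the laws $\mathbb P_\theta$. The kernels $K_t$ cancel from the likelihood ratio of any two parameters. So the posterior given $\mathcal F_t$ equals the posterior given $S_0^t$, and $(\bar\theta_t)$ is an $(\mathcal F_t)$-martingale under $\overline{\mathbb P}$.

Bayes' formula gives
$$\bar\theta_{t+1}-\bar\theta_t=\frac{\operatorname{Cov}_t\big(\vartheta,\ p_\vartheta(S_t,S_{t+1})\big)}{\mathrm E_t\,p_\vartheta(S_t,S_{t+1})},$$
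where $\mathrm E_t$ and $\operatorname{Cov}_t$ integrate only $\vartheta$, against the posterior at time $t$. The allowed transition probabilities are Lipschitz and bounded below on $\overline\Theta$. Hence $|\bar\theta_{t+1}-\bar\theta_t|\le C\sigma_t^2$, with a deterministic $C$.

Put $B_t=v_1+\dots+v_t$. Summation by parts gives
$$\sum_{t\le m}v_t(\bar\theta_t-\theta)=B_m(\bar\theta_m-\theta)-\sum_{t<m}B_t(\bar\theta_{t+1}-\bar\theta_t).\tag{A.2}$$
Each coordinate of the last sum is a $\overline{\mathbb P}$-martingale, with predictable variation at most $C\sum_{t<m}B_t^2\sigma_t^4$. The conclusion of (M) for this martingale, for all rational $\delta>0$, is an event that does not involve $\theta$. It has $\overline{\mathbb P}$-probability one, so it has $\mathbb P_\theta$-probability one for almost every $\theta$. Fix such a $\theta$.

By Lemma 1(b) and Hardy's inequality,
$$\sum_{t<m}B_t^2\sigma_t^4\le C\sum_{t\le m}(B_t/t)^2\le4C\sum_{t\le m}v_t^2 .$$
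This gives the required bound for the last sum in (A.2). For the first term, use $|B_m|\le(m\sum_{t\le m}v_t^2)^{1/2}$ and $\bar\theta_m-\theta=O(a_m)$.

Finally, replace $\bar\theta_t-\theta$ by $I^{-1}D_t$ on the left of (A.2). By Lemma 1(b) and the Cauchy–Schwarz inequality, the error is
$$O\Big(\sum_{t\le m}|v_t|t^{-3/4}\Big)=O\Big(\big(\textstyle\sum_{t\le m}v_t^2\big)^{1/2}\Big).\qquad∎$$

### A.2. Proof of Theorem 4.1

The theorem will follow from Proposition 2, which makes no assumption about convergence of the responses. For fixed $s$ and $f$, and for $\mu\in\mathbb R$, put
$$R_t(\mu)=\sum_{i=1}^t\mathbf 1\{S_i=s\}\big(f(Y_i)-\mu\big),$$
$$T_m(\mu)=\sum_{t=1}^m\mathbf 1\{S_t=s\}\big(f(Y_t)-\mu\big)D_t,\qquad V_m(\mu)=\frac{R_m(\mu)^2}m+\sum_{t<m}\frac{R_t(\mu)^2}{t(t+1)}.$$
Since $\sum_{t\le m}|D_t|=O(ma_m)$ and $N_t(s)\le t$, we have
$$|T_m(\mu)-T_m(\mu')|\le Cma_m|\mu-\mu'|,\qquad V_m(\mu')\le2V_m(\mu)+4m(\mu-\mu')^2.\tag{A.3}$$

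**Proposition 2.** *Fix a listener, a string $s$, and bounded Borel functions $f$ and $g$. For almost every $\theta$ at which $g$ is differentiable, $\mathbb P_\theta$-almost surely, for every $\delta\in(0,\frac14)$,*
$$T_m(g(\theta))=\pi(s)\nabla g(\theta)\log m+o(\log m)+O\big(V_m(g(\theta))^{1/2+\delta}(\log m)^\delta\big).\tag{A.4}$$

*Proof.* Write $R_t$, $T_m$ and $V_m$ for the values at $\mu=g(\theta)$. With $D_0=0$, we have $D_t-D_{t-1}=(\xi_t-D_{t-1})/t$. Summation by parts gives the exact identity
$$T_m=R_mD_m-\sum_{t\le m}\frac{R_{t-1}}t\,\xi_t+\sum_{t<m}\frac{R_t}{t+1}\,D_t .$$
The first term is $O((V_m\log\log m)^{1/2})$. The second is a $\mathbb P_\theta$-martingale whose coordinates have predictable variation at most $CV_m$. By (M), both are absorbed in the error terms of (A.4).

In the third term, write $R_t/(t+1)=v_t+v_t'$, where
$$v_t=\frac{R_t(g(\bar\theta_t))}{t+1},\qquad v'_t=\frac{N_t(s)}{t+1}\big(g(\bar\theta_t)-g(\theta)\big).$$
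By differentiability and Lemma 1(b),
$$v_t'=\pi(s)\,D_t^\top I^{-1}\nabla g(\theta)+o(|D_t|)+O(t^{-3/4}).$$
Together with (A.1), this yields
$$\sum_{t<m}v'_tD_t=\pi(s)\nabla g(\theta)\log m+o(\log m),\qquad\sum_{t<m}v_t'^{\,2}=O(\log m).$$

The sequence $v_t$ is bounded and does not depend on $\theta$. It satisfies $\sum_{t<m}v_t^2\le2V_m+O(\log m)$. Lemma 2 therefore gives
$$\sum_{t<m}v_tD_t=O\big(V_m^{1/2+\delta}(\log m)^\delta\big)+O\big((\log m)^{1/2+2\delta}\big).$$
The last term is $o(\log m)$ because $\delta<\frac14$. ∎

*Proof of Theorem 4.1.* We may take $\gamma\ge0$. Under (4.1), $V_n(g(\theta))=O((\log n)^{1+2\gamma})$. Choose $\delta\in(0,\frac14)$ so small that $(1+2\gamma)(\frac12+\delta)+\delta<1$. Then (A.4) gives
$$T_n(g(\theta))/\log n\to\pi(s)\nabla g(\theta).$$
By (A.3), replacing $g(\theta)$ with $\hat Q_n^sf$ changes $T_n$ by $O((\log n)^\gamma\sqrt{\log\log n})$, which is $o(\log n)$. ∎

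### A.3. Proof of Theorem 4.2

If the code is regular at $\theta$, then each function $g(\theta')=Q^s_{\theta'}f$ with $f\in\mathcal A$ is differentiable at $\theta$, and
$$\nabla g(\theta)=Q^s_\theta(f\psi^s).\tag{A.5}$$
There are countably many pairs $(s,f)$. Hence, for almost every such $\theta$, almost every path satisfies (LIL), Lemma 1, and (A.4) for all these pairs. We fix such a $\theta$ and such a path. The proofs of (b) and (c) are then deterministic.

Put $\eta_m=(\log m/m)^{1/2}$.

**Proposition 3.** *For every $\kappa'\in(0,\kappa)$ there is a finite set $\mathcal G\subset\{f_1,f_2,\dots\}$ with the following property. For every $\beta>0$ there is $m_0$ such that, whenever $n\ge m\ge m_0$ and*
$$\max_{s\in\mathcal S,\ f\in\mathcal G}\big|\hat Q_n^sf-Q_\theta^sf\big|\le\beta\eta_m,\tag{A.6}$$
*we have $E_n\ge m^{\kappa'}$.*

*Proof.* Consider the functional
$$\Gamma(\phi)=\sum_s\pi(s)\Big[Q^s_\theta(\phi^s\cdot\psi^s)-\tfrac12\operatorname{tr}\big(I\operatorname{Cov}_{Q^s_\theta}(\phi^s)\big)\Big].$$
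It is continuous on $\prod_sL^2(Q_\theta^s)^d$, and it equals $\kappa$ at $\phi^s=I^{-1}\psi^s$. Since $\mathcal A$ is dense, we can choose $\phi^s\in\mathcal A^d$ with $\Gamma(\phi)>\kappa'$. Let $\mathcal G$ contain a nonzero rational multiple of each coordinate $\phi^s_i$ and of each product $\phi_i^s\phi_k^s$.

Suppose that (A.6) holds and that $E_n<m^{\kappa'}$. We use only finitely many capitals: the mean and drift capitals for $\mathcal S\times\mathcal G$, and the score capital for $\phi$. For large $m$ their indices are at most $m$. By (4.2), there is then a family $Q$ for which each of them satisfies
$$\log M_t(Q)\le\kappa'\log m+C\qquad\text{for all }t\le n.\tag{A.7}$$
We derive a contradiction for large $m$. All constants and error terms below are uniform in $n\ge m$ and in $Q$.

*Step 1: the candidate $Q$ is close to $Q_\theta$.* For $|f|\le1$, Hoeffding's lemma gives
$$\log Q^s(e^{\lambda f})\le\lambda Q^sf+\lambda^2/2.\tag{A.8}$$
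Fix $s$, a function $f\in\mathcal G$ and a time $t\in[m,n]$. In the mean capital, keep only the bet with $2^{-k}\in(\eta_m/2,\eta_m]$ and with the sign of $\hat Q_t^sf-Q^sf$. Since $k=O(\log m)$, (A.7) and (A.8) give
$$2^{-k}N_t(s)\,|\hat Q^s_tf-Q^sf|-2^{-2k-1}N_t(s)\le C\log m .$$
For large $m$ we have $N_t(s)\ge\pi(s)m/2$. Hence
$$|\hat Q_t^sf-Q^sf|\le C\eta_m\qquad(m\le t\le n).\tag{A.9}$$
This bound did not use (A.6). Taking $t=n$ and now using (A.6), we get
$$|Q^sf-Q^s_\theta f|\le C\eta_m\qquad(s\in\mathcal S,\ f\in\mathcal G).\tag{A.10}$$

*Step 2: the responses do not drift.* Write $R_t=R_t(Q^sf)$ and $x_t=R_t-R_{t-1}$, so that $|x_t|\le2$. We use (A.8) and the identity $2R_{t-1}x_t=R_t^2-R_{t-1}^2-x_t^2$. The drift capital satisfies
$$\begin{aligned}\log M_m(Q)&\ge\sum_{t\le m}\Big(\frac{R_{t-1}x_t}{2t}-\frac{R_{t-1}^2}{8t^2}\Big)\\&\ge\frac{V_m(Q^sf)}4-\sum_{t\le m}\frac1t-\frac{V_m(Q^sf)}8 .\end{aligned}$$
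By (A.7), $V_m(Q^sf)\le C\log m$. Then (A.3) and (A.10) give $V_m(Q^s_\theta f)\le C\log m$.

*Step 3: the score bet wins.* Insert the last bound into (A.4), with $\delta=1/8$, and use (A.5). By (A.3) and (A.10), changing the centring from $Q^s_\theta f$ to $Q^sf$ costs $O(\sqrt{\log m\,\log\log m})$. So for all $s$ and all $f\in\mathcal G$,
$$T_m(Q^sf)=\pi(s)\,Q^s_\theta(f\psi^s)\log m+o(\log m).\tag{A.11}$$
By scaling, this also holds for $f=\phi_i^s$.

Since $\phi$ and $D_t$ are bounded, Taylor's formula gives, uniformly in $Q$,
$$\log Q^s(e^{D_t\cdot\phi^s})=D_t\cdot Q^s\phi^s+\tfrac12D_t^\top\operatorname{Cov}_{Q^s}(\phi^s)D_t+O(|D_t|^3).$$
The remainders are summable. The logarithm of the score capital at time $m$ is therefore
$$\sum_s\sum_{t\le m}\mathbf 1\{S_t=s\}\Big[D_t\cdot\big(\phi^s(Y_t)-Q^s\phi^s\big)-\tfrac12D_t^\top\operatorname{Cov}_{Q^s}(\phi^s)D_t\Big]+O(1).$$

For the linear part, take the $i$th coordinate of (A.11) with $f=\phi^s_i$, and sum over $i$. For the quadratic part, (A.10) gives $\operatorname{Cov}_{Q^s}(\phi^s)=\operatorname{Cov}_{Q^s_\theta}(\phi^s)+O(\eta_m)$, and Lemma 1(a) applies. The total is
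$$\Gamma(\phi)\log m+o(\log m).$$
Since $\Gamma(\phi)>\kappa'$, this contradicts (A.7) for large $m$. ∎

*Proof of Theorem 4.2.* (a) Under $\mathbb P_\theta^Q$, each $M^j(Q)$ is a positive martingale starting at $1$. By Ville's inequality, it ever reaches $2^j/\alpha$ with probability at most $2^{-j}\alpha$. If $E_n\ge1/\alpha$ for some $n$, then one of these events occurs. Sum over $j$.

(b) Take $\mathcal G$ from Proposition 3, let $\beta=\max\{2^j:f_j\in\mathcal G\}$, and take the corresponding $m_0\ge3$. Put $m=\lfloor r_n^{-2}\rfloor$, so that $m\le n$.

If $m\ge m_0$, then for $f_j\in\mathcal G$ we have
$$|\hat Q^s_nf_j-Q^s_\theta f_j|\le2^jr_n\le\beta\eta_m .$$
Hence $E_n\ge m^{\kappa'}\ge2^{-\kappa'}r_n^{-2\kappa'}$. If $m<m_0$, then $r_n^{-2}<m_0$, and it suffices to use $E_n\ge1/2$.

(c) Divergence follows from (b). Suppose that, for some $\kappa'\in(0,\kappa)$, we had $E_n<n^{\kappa'}$ for all large $n$. Then (A.7) holds with $n=2m$ for every large $m$, with a family $Q$ depending on $m$. Applying (A.9) at $t=m$ and at $t=2m$ gives
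$$|\hat Q^s_{2m}f-\hat Q^s_mf|\le C\eta_m\qquad(s\in\mathcal S,\ f\in\mathcal G).$$
Sum this bound along $m,2m,4m,\dots$. Since $r_n\to0$, we obtain $|\hat Q_m^sf-Q^s_\theta f|\le\beta\eta_m$ for some $\beta$ and all large $m$. Proposition 3 with $n=m$ now gives $E_m\ge m^{\kappa'}$, a contradiction. ∎

### A.4. Proofs of Theorem 4.3 and Proposition 1

Both proofs use a change of measure. Suppose that $K_t$ depends only on $S_0^t$ and that $K_t\ll Q^{S_t}$. Then
$$\Lambda_n=\prod_{t\le n}\frac{dK_t}{dQ^{S_t}}(Y_t)$$
is the density of $\mathbb P_\theta$ with respect to $\mathbb P_\theta^Q$ on $\mathcal F_n$. So every evidence process satisfies
$$\mathbb P_\theta\Big(\max_{t\le n}E'_t\ge x,\ \Lambda_n\le y\Big)\le y/x\qquad(x>1,\ y>0).\tag{A.12}$$

*Proof of Theorem 4.3.* Condition on a stimulus sequence satisfying (LIL) and Lemma 1. The responses are then independent, with laws $Q^{S_t}_{\theta+u_t}$, where $u_t=\bar\theta_t-\theta=O(a_t)$.

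By regularity, $|Q^s_{\theta+u_t}f-Q^s_\theta f|\le Ca_t$, uniformly over $|f|\le1$. Hoeffding's inequality, a union bound over $j\le n$, and the Borel–Cantelli lemma give
$$\max_{s,\ j\le n}|\hat Q_n^sf_j-Q^s_\theta f_j|=O(\eta_n).$$
Hence $r_n=n^{-1/2+o(1)}$. The same argument, applied to a countable convergence-determining class of bounded continuous functions, shows that the listener learns the code at $\theta$.

Now take $Q=Q_\theta$ and $z_t=q^{S_t}_{\theta+u_t}-1$, so that $\log\Lambda_n=\sum_{t\le n}\log(1+z_t(Y_t))$. Each term is almost surely finite. Write
$$(1+z)\log(1+z)=z+z^2\big(\tfrac12+\omega(z)\big),$$
where $\omega$ is bounded and continuous on $[-1,\infty)$ and $\omega(0)=0$. By regularity and dominated convergence, the conditional mean of the $t$th term is
$$Q^{S_t}_\theta\big[(1+z_t)\log(1+z_t)\big]=\tfrac12u_t^\top J^{S_t}u_t+o(|u_t|^2).$$
Since $x\log^2x\le(x-1)^2$, its conditional variance is at most $Q_\theta^{S_t}(z_t^2)$, which is $O(|u_t|^2)$ for large $t$.

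Discard finitely many initial terms. By Lemma 1, the means sum to $\kappa\log n+o(\log n)$, and the variances sum to $O(\log n)$. By (M),
$$\log\Lambda_n=\kappa\log n+o(\log n)\quad\text{almost surely}.$$

Fix $\delta>0$, and apply (A.12) with $n=2^k$, $x=n^{\kappa+2\delta}$ and $y=n^{\kappa+\delta}$. The bounds are summable in $k$. Almost surely, therefore, $\max_{t\le2^k}E'_t<2^{k(\kappa+2\delta)}$ for all large $k$. Letting $\delta$ decrease to $0$ finishes the proof. ∎

*Proof of Proposition 1.* Almost surely $\Lambda_n$ is finite and eventually constant, so $\sup_n\Lambda_n<\infty$. Letting $n\to\infty$ and then $x\to\infty$ in (A.12) gives
$$\mathbb P_\theta\Big(\sup_nE'_n=\infty,\ \sup_n\Lambda_n\le y\Big)=0$$
for every $y$. Let $y\to\infty$. ∎
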